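# How wrong can replica symmetry be in disordered optimal control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ noisy agents with quadratic control cost interact through Gaussian random pair couplings of strength $J$, the replica symmetric ansatz reduces the computation of the optimal cost to a problem for one agent. We determine the worst-case error of this reduction. For agents in any dimension, with superquadratic confinement and finitely many starting points, we prove that for $N\to\infty$ the optimal cost per agent lies between the replica symmetric min-max values at couplings $J$ and $J/\sqrt2$. We then construct planar landscapes with many starting points which show that $\sqrt2$ cannot be replaced by a smaller number, whichever solution of the saddle point equations is used. For the one-dimensional quartic model proposed by Urbani, we show that the min-max value is wrong at leading order for large $J$. The best constant in one dimension, or for a single starting point, is left open.

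## Introduction

Mean field theory makes large control problems tractable by replacing the population with one representative agent. Urbani [1] extended this idea to agents coupled by quenched random interactions. He obtained the optimal cost from a one-body Hamilton-Jacobi-Bellman equation driven by Gaussian fields, whose statistics are fixed self-consistently by two kernels $D$ and $F$. The derivation assumes replica symmetry (RS), and this assumption is left untested. The potentials in [1] are arbitrary, and extensions to higher-dimensional agents, distributed initial conditions and obstacles are indicated there. It is therefore natural to ask how much replica symmetry breaking can change the answer over this whole class.

After a logarithmic transformation the model is a spin glass whose spins are trajectories. For spin glasses, Guerra's interpolation shows that the RS formula is a one-sided bound [2]. For bounded spins in finite dimension the exact free energy is given by Panchenko's version of the Parisi formula [3], see also [4]. Much is also known about when RS is exact for Ising spins [5–7]. These results do not say how large the error can be when RS fails. The Parisi formula is an infimum over symmetry breaking schemes, so a trial scheme only shows that the error is *at least* some amount. The closest result we know in the other direction is the sequential construction of Aizenman, Lebowitz and Ruelle [8], which reaches $2/3$ of the RS ground state energy of the Ising model. We are not aware of a sharp bound valid for all single-site measures.

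Here we prove such a bound: replica symmetry breaking can never do more than divide the coupling by $\sqrt2$. The proof runs an interpolation in the direction opposite to Guerra's. Its sign comes from Talagrand's positivity principle [9,10], whose matrix form is due to Panchenko [3,11].

We also show that the constant is optimal. For this we build a landscape in which the agents behave like Derrida's random energy model [12]. The difficulty is that the controller is free to choose the kernel $D$. In the Potts glass, the obvious candidate, the same freedom leads to color symmetry breaking [13]. We use the time dependence of the trajectories to make $D$ rigid.

Section I contains the model and the statements, and Section II the tools. The two-sided bound is proved in Section III. Section IV gives the planar example and Section V treats the quartic model of [1].

## I. The model and the results

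We consider agents in $\mathbb R^d$ obeying $\dot x_i=u_i+\xi_i$ and $x_i(0)=y_i$, where the $\xi_i$ are independent standard white noises. The controls may depend on the couplings and on the past of all agents. They minimize

$$
\Big\langle\int_0^{t_f}\Big[\sum_i\big(\tfrac12|u_i|^2+\nu(x_i)\big)+\sum_{i<j}J_{ij}\,x_i\cdot x_j\Big]dt+\sum_i\phi(x_i(t_f))\Big\rangle_\xi ,
$$

where $J_{ij}=Jz_{ij}/\sqrt N$ and the $z_{ij}$ are independent standard Gaussians. We assume throughout:

**(A)** The functions $\nu$ and $\phi$ are continuous, $\phi$ is bounded below, and $\nu(x)\ge c|x|^{p}-C$ for some $c>0$ and $p>2$. The $y_i$ belong to a fixed finite set, and their frequencies converge to a law $\hat P_0$ with full support on it.

Let $\mathcal H=L^2([0,t_f];\mathbb R^d)$, with scalar product $(x,x')$. Let $P_y$ be the Wiener measure started at $y$, weighted by $\exp[-\int\nu(x)dt-\phi(x(t_f))]$ and normalized. By (A),

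$$
\Lambda(\lambda)=\max_y\ln\int e^{\lambda\|x\|^2}dP_y\quad\text{is finite and grows at most polynomially.}\tag{1}
$$

By the Cole-Hopf transformation [1,14], the optimal cost equals its value at $J=0$ minus $\ln Z$, where

$$
Z=\int e^{U(\underline x)}\prod_i P_{y_i}(dx_i),\qquad U(\underline x)=-\sum_{i<j}J_{ij}(x_i,x_j).
$$

Thus $N^{-1}\mathbb E\ln Z$ is the *gain* per agent that the controller extracts from the interactions. We write $g^-(J)$ and $g^+(J)$ for its lower and upper limits as $N\to\infty$. If $r_*$ is the limiting cost per agent at $J=0$, the optimal cost per agent is asymptotically $r_*$ minus the gain.

A *kernel* is a positive trace class operator on $\mathcal H$. For operators, $\|\cdot\|$ and $A\cdot B$ denote the Hilbert-Schmidt norm and scalar product. Given kernels $D$ and $F$, let $H$ be a centered Gaussian element of $\mathcal H$ with covariance $F$, independent of $y\sim\hat P_0$. Set

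$$
\begin{aligned}
w(x)&=J(H,x)+\frac{J^2}{2}(x,(D-F)x),\\
\Phi_J(D,F)&=\frac{J^2}{4}\big(\|F\|^2-\|D\|^2\big)+\mathbb E\ln\int e^{w}dP_y .
\end{aligned}
$$

The cost found in [1] is $r_*-\Phi_J(D,F)$. Its second field $h$, of covariance $D-F$, has been integrated out to give the quadratic term of $w$. The saddle point equations of [1] read

$$
D=\mathbb E\langle x\otimes x\rangle,\qquad F=\mathbb E\big[\langle x\rangle\otimes\langle x\rangle\big],\tag{2}
$$

where $\langle\cdot\rangle$ is the average under the probability proportional to $e^w dP_y$. These equations may have several solutions, and [1] gives no selection rule. We use the usual min-max prescription (compare [4]),

$$
g_{\rm RS}(J)=\sup_D\inf_F\Phi_J(D,F),
$$

with $D$ and $F$ ranging over all kernels.

**Theorem 1.** *Under (A), for all $d$, $t_f$ and $J>0$,*

$$
g_{\rm RS}(J/\sqrt2)\le g^-(J)\le g^+(J)\le g_{\rm RS}(J).
$$

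The proof uses the measures $P_y$ only through (1). It therefore also covers Sherrington-Kirkpatrick models with arbitrary bounded vector spins.

**Theorem 2.** *Let $1\le\kappa<\sqrt2$, $d=2$ and $t_f=1$. For every sufficiently small $J>0$ there are $\nu$, $\phi$ and $\hat P_0$, depending on $J$ and satisfying (A), such that*

$$
g_{\rm RS}(J)>g^+(\kappa J).
$$

*In the same model, every solution of (2) satisfies $\Phi_J(D,F)>g^+(\kappa J)$.*

Hence the first inequality of Theorem 1 is false with any smaller constant, and no other choice of saddle point repairs it. Since $\mathbb E\ln Z$ is convex in $J$ and vanishes at $J=0$, the gain itself is overestimated by a factor of at least $\kappa$.

**Theorem 3.** *Let $d=1$, $y_i=0$, $\nu(x)=x^2/2+x^4/24$ and $\phi(x)=(x-1)^2/2$. There is $\kappa>1$ such that, for each $t_f$, one has $g_{\rm RS}(J)>g^+(\kappa J)$ for all sufficiently large $J$.*

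## II. The structure of the argument

A *response* is a random path $X$, defined jointly with $(y,H)$, such that

$$
I(X)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid y,H)\,\big\|\,P_y\big)<\infty .
$$

We write $S_X=\mathbb E[X\otimes X]$. The Gibbs variational principle gives the entropy inequality

$$
\mathbb Ef(y,X)\le I(X)+\max_y\ln\int e^{f(y,x)}P_y(dx).\tag{3}
$$

After completing the squares, it also gives

$$
\Phi_J(D,F)=\max_X\Big\{J\,\mathbb E(H,X)-I(X)+\frac{J^2}4\|F-S_X\|^2-\frac{J^2}4\|D-S_X\|^2\Big\}.\tag{4}
$$

The maximum is attained by the *Gibbs response*, whose conditional law is proportional to $e^wdP_y$. We call a response *balanced* if $S_X$ equals the covariance of $H$. The first inequality of Theorem 1 follows from the next two statements, the first being used at coupling $J/\sqrt2$.

**Proposition 4.** *For every kernel $D$ there is a kernel $F$ whose Gibbs response $X$ is balanced. By (4), it satisfies $\Phi_J(D,F)\le J\,\mathbb E(H,X)-I(X)$.*

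**Proposition 5.** *Every balanced response satisfies $g^-(J)\ge\frac J{\sqrt2}\,\mathbb E(H,X)-I(X)$.*

For two configurations define the overlap $Q(\underline x,\underline x')=N^{-1}\sum_ix_i\otimes x_i'$, and let $S(\underline x)=Q(\underline x,\underline x)$. With new independent standard Gaussians $z_{ii}$, the field

$$
\hat U=U+\frac J{\sqrt{2N}}\sum_iz_{ii}\|x_i\|^2
$$

has covariance $\frac12NJ^2\|Q\|^2$.

Let $A$ and $B$ be independent centered Gaussian fields with bounded covariances $NC^A$ and $NC^B$. Gaussian integration by parts gives

$$
\frac d{ds}\frac1N\mathbb E\ln\int e^{\sqrt sA+\sqrt{1-s}B}=\frac12\mathbb E\big\langle(C^A-C^B)_{11}-(C^A-C^B)_{12}\big\rangle,\tag{5}
$$

where subscripts label independent samples from the interpolating Gibbs measure.

Finally, let $\mathbf J$ be the symmetric matrix of couplings. Its operator norm $\|\mathbf J\|_{\rm op}$ tends to $2J$ in probability and has bounded moments. Since $N^{-1}\ln Z\le\Lambda(\|\mathbf J\|_{\rm op}/2)$, the positive part of $N^{-1}\ln Z$ is uniformly integrable by (1). An upper bound that holds in probability therefore bounds $g^+$.

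## III. The interpolation approach

### A. The replica symmetric bound

The inequality $g^+\le g_{\rm RS}$ is Guerra's argument [2,3], which we adapt to unbounded paths. Fix kernels $D,F$ and $\delta>0$. Let $\mathcal B=\{\|S(\underline x)-D\|\le\delta\}$, and let $H_i$ be independent copies of $H$. If $\mathcal B$ has positive measure, define

$$
\varphi(s)=\frac1N\mathbb E\ln\int_{\mathcal B}\exp\Big[\sqrt s\,\hat U+\sqrt{1-s}\,J\sum_i(H_i,x_i)+(1-s)\frac{NJ^2}4\|S-F\|^2\Big]\prod_idP_{y_i}.
$$

By (5), $\varphi'=-\frac{J^2}4\mathbb E\langle\|Q_{12}-F\|^2\rangle\le0$. On $\mathcal B$ we have

$$
\|S-F\|^2\le\delta^2+2S\cdot(D-F)+\|F\|^2-\|D\|^2,
$$

so that $\varphi(0)\le\Phi_J(D,F)+J^2\delta^2/4+o(1)$. By Jensen's inequality, replacing $\hat U$ by $U$ does not increase $\varphi(1)$. Optimizing over $F$ and using Gaussian concentration, we get

$$
\frac1N\ln\int_{\mathcal B}e^U\prod_i dP_{y_i}\le g_{\rm RS}(J)+\frac{J^2\delta^2}4+o(1)\quad\text{in probability.}\tag{6}
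$$

It remains to cover the relevant configurations by finitely many such sets. Let $\Pi$ run through finite rank projections increasing to the identity. By dominated convergence,

$$
\int e^{\lambda\|x-\Pi x\|^2}dP_y\to1\quad\text{for every }\lambda.\tag{7}
$$

Given $M$, Chernoff's bound with (1) and (7) provides $R$ and $\Pi$ such that the set

$$
\mathcal G=\Big\{\sum_i\|x_i\|^2\le RN,\quad\sum_i\|x_i-\Pi x_i\|^2\le\frac{\delta^2N}{16R}\Big\}
$$

has a complement of measure at most $2e^{-MN}$. On $\mathcal G$ we have $\|S-\Pi S\Pi\|\le\delta/2$, and $\Pi S\Pi$ stays in a bounded finite-dimensional set. Hence $\mathcal G$ is covered by finitely many sets $\mathcal B$, with centers independent of $N$.

When $\|\mathbf J\|_{\rm op}\le3J$, the Cauchy-Schwarz inequality bounds the contribution of $\mathcal G^c$ to $Z$ by $\sqrt2\,e^{N(\Lambda(3J)-M)/2}$. Taking $M$ large and $\delta$ small, (6) gives $g^+(J)\le g_{\rm RS}(J)$. ∎

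### B. The balanced response

We prove Proposition 4. Fix $D$ and let $T(F)=S_X$, where $X$ is the Gibbs response. We need a fixed point of $T$.

By Jensen's inequality, $I(X)\le\mathbb Ew(X)-\mathbb E\int w\,dP_y$. Together with (3), this gives a constant $C$, independent of $F$, such that

$$
I(X)\le C(\operatorname{tr}F+\operatorname{tr}S_X),\qquad3C\operatorname{tr}S_X\le I(X)+\Lambda(3C).
$$

The same two inequalities, combined at fixed $(y,H)$ before averaging, show that $\operatorname{tr}S_X$ is finite. It follows that $T$ maps the closed convex set of kernels with $\operatorname{tr}F\le\Lambda(3C)/C$ into itself, and that $I(X)$ is bounded on this set.

Apply (3), with $\lambda$ large, to $\lambda\|x-\Pi x\|^2$ and to $\lambda\|x\|^2\mathbf 1_{\|x\|>R}$. The first choice and (7) show that $\mathbb E\|X-\Pi X\|^2\to0$ uniformly in $F$. The image of $T$ is therefore relatively compact in trace norm. The second choice shows that the variables $\|X\|^2$ are uniformly integrable.

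If $F_m\to F$ in trace norm, the corresponding Gaussian fields converge in law. The Gibbs measure is continuous in $(H,F)$ by dominated convergence, so the responses converge in law too. Uniform integrability then gives $T(F_m)\to T(F)$ in trace norm. Schauder's theorem provides the fixed point. ∎

### C. The reversed interpolation

**Lemma 6.** *Let $\Sigma_N$ be a finite nonempty family of configurations, with entries in a fixed finite subset of $\mathcal H$ and with a common self-overlap $S_N$. Let the $H_i$ be independent centered Gaussians of covariance $S_N$. Then*

$$
\mathbb E\ln\sum_{\Sigma_N}e^{U}\ge\mathbb E\ln\sum_{\Sigma_N}\exp\Big[\frac J{\sqrt2}\sum_i(H_i,x_i)\Big]-o(N).
$$

*Proof.* Replacing $U$ by $\hat U$ costs $O(\sqrt N)$. The two fields then have covariances $\frac12NJ^2\|Q\|^2$ and $\frac12NJ^2S_N\cdot Q$, which agree on the diagonal. By (5), the derivative of the interpolation from the linear field to $\hat U$ is

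$$
\frac{J^2}4\mathbb E\langle K_{12}\rangle,\qquad K=S_N\cdot Q-\|Q\|^2.
$$

The function $K$ is bounded and symmetric in the two configurations. We show that, after a negligible perturbation, it is asymptotically nonnegative.

*Step 1: bounded cliques.* We claim that for each $\epsilon>0$ there is $m$, independent of $N$, such that no $m$ configurations have $K<-\epsilon$ for all pairs.

The overlaps lie in a bounded finite-dimensional set. Fix $r$ and let $m$ be large. By Ramsey's theorem, any $m$ configurations contain $2r$ whose overlaps $Q_{ll'}$, $l<l'$, are all within $1/r$ of one matrix $A$. Let $\bar x$ and $\bar x'$ be the averages of the first $r$ and of the last $r$ of them.

The traces of $Q(\bar x,\bar x)$, $Q(\bar x',\bar x')$ and $Q(\bar x,\bar x')$ all equal $\operatorname{tr}A+O(1/r)$. Hence $N^{-1}\sum_i\|\bar x_i-\bar x_i'\|^2=O(1/r)$, and

$$
A=Q(\bar x,\bar x')+O(1/r)=B+O(r^{-1/2}),\qquad B=Q(\bar x,\bar x).
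$$

By convexity, $0\preceq B\preceq S_N$. On the selected pairs we therefore have

$$
K=\operatorname{tr}[B(S_N-B)]+O(r^{-1/2})\ge-O(r^{-1/2}).
$$

Taking $r$ large proves the claim.

*Step 2: the Ghirlanda-Guerra identities.* Choose a constant $c>\sup_N\|S_N\|^2$. For integers $p,q\ge0$, the product $C^{pq}=(S_N\cdot Q/c)^p(\|Q\|^2/c)^q$ is a covariance, bounded by one and constant on the diagonal. Let $h_{pq}$ be independent Gaussian fields with these covariances. Add

$$
N^{3/8}\sum_{p,q}2^{-p-q}\theta_{pq}h_{pq}
$$

to the exponent, where the $\theta_{pq}$ are independent and uniform on $[1,2]$. This changes the expected logarithm by $O(N^{3/4})$.

Fix the interpolation parameter $s$. For every $p,q$ and every function $f$ of $n$ replicas with $|f|\le1$, the standard perturbation result ([15]; [10, Theorem 3.2]) gives

$$
\mathbb E_\theta\Big|\mathbb E\langle fC^{pq}_{1,n+1}\rangle-\frac1n\mathbb E\langle f\rangle\,\mathbb E\langle C^{pq}_{12}\rangle-\frac1n\sum_{l=2}^n\mathbb E\langle fC^{pq}_{1l}\rangle\Big|\to0.\tag{8}
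$$

Its proof applies to these covariances without change. The log-partition function is convex in $\theta_{pq}$, it fluctuates by $O(\sqrt N)$, and its mean has derivative $O(N^{3/4})$. This gives $\mathbb E_\theta\mathbb E\langle|h_{pq}-\mathbb E\langle h_{pq}\rangle|\rangle=o(N^{3/8})$. Integrating by parts against $f$ yields (8).

*Step 3: positivity.* We follow Talagrand's counting argument. Suppose that $\mathbb E_\theta\mathbb E\langle\mathbf 1_{K_{12}\le-2\epsilon}\rangle$ does not tend to zero. Along a subsequence we can choose $\theta$ so that this probability stays bounded below, while the expression in (8) tends to zero for all $n,p,q$ and all monomials $f$ in the $K_{ll'}$. Pass to a limit in law of the array $(K_{ll'})$.

The limit is exchangeable and has $a=\mathbb P(K_{12}<-\epsilon)>0$. It obeys Step 1, because the forbidden event is open. Powers of $K$ are linear combinations of the $C^{pq}$. So (8) implies that, given the array of the first $n$ replicas, $K_{1,n+1}$ has law

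$$
\frac1n\mathrm{Law}(K_{12})+\frac1n\sum_{l=2}^n\delta_{K_{1l}}.
$$

Consequently,

$$
\mathbb P(K_{1l}<-\epsilon\text{ for all }2\le l\le n)=\prod_{j=1}^{n-1}\frac{j-1+a}j\sim\frac{n^{a-1}}{\Gamma(a)}.
$$

On the other hand, by Step 1 fewer than $m$ of the $n$ replicas can have $K<-\epsilon$ with all the others. By exchangeability the same probability is at most $m/n$. This is a contradiction for large $n$.

Thus $\liminf_N\mathbb E_\theta\mathbb E\langle K_{12}\rangle\ge0$ for every $s$. Integrating over $s$ and using Fatou's lemma ends the proof. ∎

### D. From finite sets to trajectories

We prove Proposition 5. Let $X$ be balanced, with $S_X=F$. Partition $\mathcal H$ into finitely many cells, and let the label $\alpha$ record $y$ and the cell of $X$. For each label of probability $\pi_\alpha>0$, let $\mu_\alpha$ be the conditional law of $X$, let $m_\alpha$ be its mean, and put $k_\alpha=\mathrm{KL}(\mu_\alpha\|P_y)$.

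By refining the partition, $\epsilon^2=\mathbb E\|X-m_\alpha\|^2$ can be made arbitrarily small. The kernel $\tilde S=\mathbb E[m_\alpha\otimes m_\alpha]$ satisfies $\tilde S\preceq F$ and $\operatorname{tr}(F-\tilde S)=\epsilon^2$. The chain rule and the convexity of relative entropy give

$$
I(X)\ge\mathbb Ek_\alpha-\mathrm{Ent}(\alpha\mid y,H),\tag{9}
$$

where $\mathrm{Ent}$ denotes conditional Shannon entropy.

The function $U$ is affine in each path. Jensen's inequality in each product of cells therefore gives

$$
Z\ge\sum_{\underline\alpha}\exp\Big[U(m_{\alpha_1},\dots,m_{\alpha_N})-\sum_ik_{\alpha_i}\Big],
$$

where the labels are compatible with the starting points. Keep only the family $\Sigma_N$ of labelings with prescribed feasible counts $N\pi_\alpha+o(N)$. On this family, $\sum_ik_{\alpha_i}=N\,\mathbb Ek_\alpha+o(N)$ and the self-overlap is a constant $S_N\to\tilde S$. So Lemma 6 applies.

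Its fields can be coupled to independent fields $H_i$ of covariance $F$ with mean square distance at most $\epsilon^2+o(1)$. By the Cauchy-Schwarz inequality, making this replacement costs at most $J\epsilon\sqrt{\operatorname{tr}F}+o(1)$ per agent.

To bound the resulting sum from below, draw each $\alpha_i$ independently from $\mathrm{Law}(\alpha\mid y_i,H_i)$. By the law of large numbers, changing $o(N)$ labels on average brings the labeling into $\Sigma_N$. This changes the expected energy by $o(N)$. By Fano's inequality, it lowers the conditional entropy by at most $o(N)$. The Gibbs variational principle now gives

$$
g^-(J)\ge\frac J{\sqrt2}\mathbb E(H,m_\alpha)+\mathrm{Ent}(\alpha\mid y,H)-\mathbb Ek_\alpha-J\epsilon\sqrt{\operatorname{tr}F}.
$$

Use (9) and $|\mathbb E(H,X-m_\alpha)|\le\epsilon\sqrt{\operatorname{tr}F}$, and let $\epsilon\to0$. This proves Proposition 5 and completes the proof of Theorem 1. ∎

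## IV. A planar model that saturates the bound

Each agent will have a choice among $k$ routes, and the available routes will depend on its starting point. Take $d=2$ and $t_f=1$, and consider the orthonormal paths

$$
e_s=\sqrt n\,\mathbf 1_{[(s-1)/n,\,s/n)}\,(1,0),\qquad s=1,\dots,n.
$$

The starting points are indexed by the sign matrices $a\in\{\pm1\}^{k\times n}$, with the uniform law. The ideal routes from $a$ are

$$
v_{ac}=n^{-1/2}\sum_sa_{cs}e_s,\qquad c=1,\dots,k.
$$

Put $D_*=n^{-1}\sum_se_s\otimes e_s$ and $\rho_a(x)=\min_c\|x-v_{ac}\|$.

Let $a$ be uniform and let $c$ be chosen in any way, possibly depending on $a$ and on further randomness. The chosen row has density at most $k$ with respect to the uniform law on $\{\pm1\}^n$. By Parseval's identity, the squares of its Fourier-Walsh coefficients sum to at most $k$. The kernel $S=\mathbb E[v_{ac}\otimes v_{ac}]$ has diagonal entries $1/n$, and its other entries are the coefficients of degree two divided by $n$. Hence

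$$
\|S-D_*\|^2\le\frac{2k}{n^2},\qquad\|S\|^2\le\frac1n+\frac{2k}{n^2}.\tag{10}
$$

For $n\gg k$, no strategy can move the self-overlap appreciably.

### A. The landscape

**Lemma 7.** *Fix $k$, $n$ and $0<\eta<1/2$. For all large $L$ there are distinct points $y_a$ and potentials $\nu,\phi$ satisfying (A) such that the law $P_a$ of $x/L$ under $P_{y_a}$ obeys*

$$
P_a(\|x-v_{ac}\|\le\eta)\ge\frac1{2k}\ \text{ for all }c,\qquad\int e^{\rho_a^4/\eta}dP_a\le2.\tag{11}
$$

*Proof.* Draw disjoint stars in the plane, with centers $o_a$ away from $(\pm1,0)$ and with $k$ straight arms each. Mark $n$ successive points on every arm, outside small closed discs around the centers.

The compactly supported diffeomorphisms of a connected surface can send any finite list of distinct points to any other list of the same length. Apply one that fixes the discs and sends the $s$-th point of arm $(a,c)$ within $\eta/4$ of $(a_{cs},0)$. Let $\mathcal S$ be the union of the deformed stars.

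Parametrize each arm by a smooth curve $\gamma_{ac}:[0,1]\to\mathbb R^2$ starting at $o_a$, with nonzero speed, and with unit speed near $t=0$. By lingering near the $s$-th marked point for almost all of the $s$-th time interval, we can ensure that $\|\gamma_{ac}-v_{ac}\|\le\eta/2$.

There is a compactly supported function $\Theta$, equal to $|z-o_a|$ near $o_a$ and smooth away from the centers, such that

$$
\nabla\Theta(\gamma_{ac}(t))=\dot\gamma_{ac}(t)\quad\text{for }0<t\le1.
$$

Indeed, in a tubular neighborhood of a slightly prolonged arm, take $\int_0^{t(z)}|\dot\gamma_{ac}|^2$, where $t(z)$ is the parameter of the nearest point. Along the initial part of the arm, this has the same value and gradient as $|z-o_a|$. A partition of unity therefore glues the pieces as required. Give $\nabla\Theta$ any unit value at the centers, and define the continuous functions

$$
\nu_0(z)=\tfrac12|\nabla\Theta(z)|^2+\operatorname{dist}(z,\mathcal S)^4,\qquad\phi_0=-\Theta.
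$$

The action of a path $z$ started at $o_a$ is

$$
\int_0^1\big[\tfrac12|\dot z|^2+\nu_0(z)\big]dt+\phi_0(z(1))=\int_0^1\big[\tfrac12|\dot z-\nabla\Theta(z)|^2+\operatorname{dist}(z,\mathcal S)^4\big]dt.
$$

If it vanishes, the path stays in $\mathcal S$ and $\Theta(z(t))$ increases strictly. The path then leaves $o_a$ at once and follows one arm. So the zeros of the action are exactly the $k$ curves $\gamma_{ac}$.

Set $y_a=Lo_a$, $\nu(x)=L^2\nu_0(x/L)$ and, provisionally, $\phi(x)=L^2\phi_0(x/L)$. Surround each $\gamma_{ac}$ by an open tube in the uniform norm. Take its radius below $\eta/2$, and so small that the closed discs of that radius around the tips $\gamma_{ac}(1)$ are disjoint.

The action has compact sublevel sets. By Schilder's theorem and Varadhan's lemma [16], each tube has unnormalized weight $W_{ac}=e^{o(L^2)}$ for the path $x/L$. The complement of the tubes has weight at most $e^{-c_0L^2}$ for some $c_0>0$.

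Now add to $\phi$ a continuous function of uniform size $o(L^2)$, equal to $\ln W_{ac}$ when $x/L$ is in the disc around $\gamma_{ac}(1)$. Every tube then has weight one, and the complement remains exponentially small. This gives the first part of (11).

On the tubes, $e^{\rho_a^4/\eta}\le e^{\eta^3}<3/2$. For any path and large $L$,

$$
\frac{\rho_a(z)^4}{\eta}\le \frac C\eta+\frac{L^2}2\int_0^1\operatorname{dist}(z,\mathcal S)^4dt.
$$

Halving the distance term does not change the zeros of the action. So the complement of the tubes also contributes an exponentially small amount to the integral in (11). ∎

### B. The true gain and the replica symmetric gain

We prove Theorem 2. Rescaling paths by $L$ and kernels by $L^2$ turns the model of Lemma 7 into the model with measures $P_a$ and coupling $\beta=JL^2$. We work in these variables and write $\beta=b\sqrt n$. For independent standard Gaussians $\zeta_s$, let

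$$
M_{k,n}=\mathbb E\max_c\,n^{-1/2}\sum_sa_{cs}\zeta_s.
$$

By the central limit theorem, $M_{k,n}$ tends as $n\to\infty$ to the expected maximum $M_k$ of $k$ independent standard Gaussians. Since $M_k\sim\sqrt{2\ln k}$, we can choose $k$ with $M_k>\kappa\sqrt{\ln k}$. We then choose $b$, and then $n$, so large that

$$
bM_{k,n}-5\ln k-1-\frac{5b^2k}n>\kappa b\sqrt{(1+2k/n)\ln k}+2.\tag{12}
$$

We show that for small $\eta$ the right side of (12) bounds the true gain from above, and the left side bounds the RS values from below. The theorem follows by taking $L=\sqrt{\beta/J}$.

*The true gain at coupling $\kappa\beta$.* There are at most $k^N$ ideal configurations $\underline v$. By (10), each $U(\underline v)$ has variance at most $\frac12N\kappa^2b^2(1+2k/n+o(1))$. A union bound gives, in probability,

$$
N^{-1}\max_{\underline v}U(\underline v)\le\kappa b\sqrt{(1+2k/n)\ln k}+o(1).
$$

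Given $\underline x$, let $\underline v$ be a nearest ideal configuration and let $\Delta^2=\sum_i\rho_{a_i}(x_i)^2$. With probability tending to one, $\|\mathbf J\|_{\rm op}\le3\beta$. On this event,

$$
|U(\underline x)-U(\underline v)|\le3\beta\big(\sqrt N\Delta+\Delta^2/2\big)\le N+\lambda\Delta^2,
$$

where $\lambda$ depends only on $\beta$. By (11), $\int e^{\lambda\rho_a^2}dP_a\le2e^{\lambda^2\eta/4}\le e$ for small $\eta$. Hence $g^+$ is at most the right side of (12).

*The location of the solutions.* Let $(D,F)$ solve (2), let $X$ be its Gibbs response, and put $\tau=\operatorname{tr}D$. Since $F\preceq D=S_X$, Jensen's inequality gives $\mathbb E\ln\int e^wdP_a\ge0$. Therefore

$$
I(X)\le\mathbb Ew(X)\le\beta\tau+\tfrac12\beta^2\tau^2\le C_\beta\big(1+\mathbb E\rho_a(X)^4\big).
$$

By (3) and (11), $\mathbb E\rho_a(X)^4\le\eta(I(X)+\ln2)$. Together these give $\mathbb E\rho_a(X)^4=O(\eta)$, uniformly over solutions. Apply (10) to the route nearest to $X$. For small $\eta$ we obtain

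$$
\|D-D_*\|\le2\sqrt k/n.\tag{13}
$$

*The replica symmetric gain.* Let $D$ be any kernel satisfying (13), let $F$ be any kernel, and put $u=\sqrt n\,\|F-D_*\|$. We use the following response in (4). Choose $c$ to maximize $(H,v_{ac})$, and draw $X$ from $P_a$ conditioned on $\|x-v_{ac}\|\le\eta$.

By (11), $I(X)\le\ln(2k)$. By (10), $S_X$ also satisfies (13) for small $\eta$. Hence

$$
\frac{\beta^2}4\big(\|F-S_X\|^2-\|D-S_X\|^2\big)\ge\frac{b^2u^2}8-\frac{5b^2k}n.
$$

Each of the $k$ conditioned laws has its mean within $\eta$ of its route. Replacing $X$ by $v_{ac}$ therefore changes $\mathbb E(H,X)$ by at most $k\eta\|F\|^{1/2}\le k\eta(1+u)$.

Represent the vector $((H,e_s))_{s\le n}$ as $\tilde F^{1/2}\zeta$, where $\tilde F$ is the compression of $F$ to the span of the $e_s$. If $f_j$ are the eigenvalues of $\tilde F$, then

$$
\mathbb E\big|\tilde F^{1/2}\zeta-n^{-1/2}\zeta\big|^2=\sum_j\big(\sqrt{f_j}-n^{-1/2}\big)^2\le n\sum_j(f_j-1/n)^2\le u^2.
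$$

The signs are independent of $\zeta$. For any fixed vector $h$, the sub-Gaussian maximal inequality gives $\mathbb E\max_c\sum_sa_{cs}h_s\le|h|\sqrt{2\ln k}$. It follows that

$$
\beta\,\mathbb E\max_c(H,v_{ac})\ge bM_{k,n}-bu\sqrt{2\ln k}.
$$

Collecting the terms in (4),

$$
\Phi_\beta(D,F)\ge bM_{k,n}-\ln(2k)-\frac{5b^2k}n+\Big[\frac{b^2u^2}8-bu\sqrt{2\ln k}-\beta k\eta(1+u)\Big].
$$

As $\eta\to0$, the minimum of the bracket over $u\ge0$ tends to $-4\ln k$. For small $\eta$, $\Phi_\beta(D,F)$ is thus at least the left side of (12). This applies to every solution of (2). Taking $D=D_*$, it also applies to $g_{\rm RS}$. ∎

## V. The quartic model at strong coupling

We prove Theorem 3. For a standard Gaussian $\zeta$, define the finite positive number

$$
e_{\rm RS}=\sup_{f\in L^4}\Big\{\big(\mathbb Ef(\zeta)^2\big)^{1/2}\,\mathbb E[\zeta f(\zeta)]-\tfrac1{24}\mathbb Ef(\zeta)^4\Big\}.
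$$

It suffices to find $\epsilon>0$, independent of $t_f$, such that

$$
\liminf_{J\to\infty}\frac{g_{\rm RS}(J)}{t_fJ^2}\ge e_{\rm RS},\qquad\limsup_{J\to\infty}\frac{g^+(J)}{t_fJ^2}\le e_{\rm RS}-\epsilon.\tag{14}
$$

*The first inequality.* Take a bounded, nearly optimal $f$ and put $q=\mathbb Ef^2$. Let $\psi:[0,t_f]\to[0,1]$ be smooth, zero at both ends and close to $1$ in $L^2$. Consider $X=\sqrt Jf(\zeta)\psi+B$, where $B$ is an independent Brownian motion, and set $D=S_X$.

Given $F$, realize $\zeta$ as $(H,\psi)/(\psi,F\psi)^{1/2}$, or independently of $H$ if the denominator vanishes. With $u=\|F-D\|$, the Cameron-Martin formula and a direct computation give, uniformly in $F$,

$$
I(X)\le\frac{t_fJ^2}{24}\mathbb Ef^4+o(J^2),\qquad J\,\mathbb E(H,X)\ge J^{3/2}\,\mathbb E[\zeta f]\,\big(\sqrt{Jq}\,\|\psi\|^2-\|\psi\|\sqrt u\big).
$$

The term $J^2u^2/4$ in (4) absorbs the term in $\sqrt u$, up to $O(J^{4/3})$. Optimizing over $f$ and $\psi$ proves the first inequality.

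*The second inequality.* Let $U_1$ and $\hat U_1$ be the fields of Section II for scalar spins $\sigma\in\mathbb R^N$ and $J=1$. Put

$$
\mathcal E(\sigma)=U_1(\sigma)-\frac1{24}\sum_i\sigma_i^4.
$$

Dropping nonnegative terms and writing $x=\sqrt J\sigma$ shows that every control costs at least $-t_fJ^2\max\mathcal E$. So we must bound $N^{-1}\mathbb E\max\mathcal E$. We use a zero-temperature one-step bound [2], in the exponential form used by Stojnic [17].

Fix $q>0$ and restrict to $|\sigma|^2=Nq$. The field $\hat U_1+q\sqrt{N/2}\,\zeta_0$ has covariance $\frac N2(Q^2+q^2)$. This is at least the covariance $NqQ$ of $\sqrt q\sum_i\zeta_i\sigma_i$, with equality on the diagonal. Subtract the quartic penalty from both fields. By Slepian's lemma, the maximum of the first is stochastically smaller than that of the second. Taking exponential moments and using Jensen's inequality gives, for all $\theta>0$ and $\chi\in\mathbb R$,

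$$
\frac1N\mathbb E\max_{|\sigma|^2=Nq}\mathcal E\le\frac1\theta\ln\mathbb Ee^{\theta\Psi(\zeta)}-\frac{\chi q}2-\frac{\theta q^2}4,\tag{15}
$$

where

$$
\Psi(\zeta)=\max_{s\in\mathbb R}\Big(\sqrt q\,\zeta s+\frac{\chi s^2}2-\frac{s^4}{24}\Big).
$$

The maximizer $f(\zeta)$ is unique for $\zeta\ne0$. As $\chi$ varies, $\mathbb Ef^2$ varies continuously from $0$ to $\infty$, so we can choose $\chi$ with $\mathbb Ef^2=q$. Then $\mathbb E\Psi-\chi q/2\le e_{\rm RS}$ and $\mathbb E\Psi'^2=q^2$.

The function $\Psi$ is even and grows like $|\zeta|^{4/3}$, so it is not a quadratic polynomial. Its Hermite expansion therefore gives the strict inequality $\operatorname{Var}\Psi<\frac12\mathbb E\Psi'^2=q^2/2$. For small $\theta$, the right side of (15) is at most

$$
e_{\rm RS}+\frac\theta2\Big(\operatorname{Var}\Psi-\frac{q^2}2\Big)+O(\theta^2)<e_{\rm RS}.
$$

The right side of (15) is continuous in $q$, so this gap is uniform on compact subsets of $(0,\infty)$.

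On the event $\|\mathbf J\|_{\rm op}\le3$ we have $\mathcal E/N\le3q/2-q^2/24$. This is below $e_{\rm RS}/2$ for $q$ outside a compact subinterval of $(0,\infty)$. Inside that interval, shrinking $\sigma$ so that $q$ lies on a grid of mesh $\delta$ loses at most $3\delta/2$. Gaussian concentration on a fine grid gives $N^{-1}\max\mathcal E\le e_{\rm RS}-\epsilon$ with probability tending to one, for some $\epsilon>0$. The bound $N^{-1}\max\mathcal E\le\frac32\|\mathbf J\|_{\rm op}^2$ lets us pass to expectations, which proves (14). ∎

## VI. Conclusions and Perspectives

Under (A), the replica symmetric min-max cost is always optimistic, and dividing the coupling by $\sqrt2$ always makes it pessimistic. Two evaluations of the functional of [1] therefore bracket the optimal cost, with no stability analysis and no symmetry breaking scheme. Planar agents with many starting points show that no smaller universal factor is possible.

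Our extremal example uses a second dimension to keep the routes apart, and many starting points to make $D$ rigid. For one-dimensional agents started at the origin, Theorems 1 and 3 show only that the best constant lies in $(1,\sqrt2]$, and we do not know its value. For the $p$-body interactions mentioned in [1], with $p$ even, the same comparison suggests the constant $\sqrt p$. We have not proved this extension.
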